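# The Minimax Exponent of Wasserstein-Robust Off-Policy Evaluation in Continuous-State MDPs, for Every Order and Smoothness

Claude

*Autonomous unpublished manuscript*

Robust off-policy evaluation asks how a target policy would perform if the deployment environment differed adversarially from the logged one. We determine how accurately this can be answered on a continuous state space. The data are $n$ transitions from one trajectory of an unknown $\alpha$-Hölder Markov decision process on the $d$-dimensional torus. The adversary pays a fixed price per unit of order-$p$ transport cost. For all $p\ge1$, $\alpha>0$ and $d\ge1$, the minimax error is $n^{-(\alpha+\kappa)/(2\alpha+d)}$ up to logarithms. Here $\kappa=0$ if $p=1$, and otherwise

$$\kappa=\min\Big\{\frac d2,\ \frac{d}{\bar p-1},\ \frac{(\alpha-\bar p)_+}{\bar p-1}\Big\},\qquad \bar p=\max\{p,2\}.$$

A single first-order bias correction suffices in every regime. We assume no margin condition and no bound on the adversary's density ratio. Instead we prove a sharp weak-type inequality for the worst-case distribution, using real algebraic geometry.

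## 1. Introduction

A policy evaluated on logged data is seldom deployed in exactly the environment that produced those data. Wang et al. (2020) therefore study its *adversarial value*, the worst performance under Wasserstein perturbations of the dynamics. For finite Markov decision processes (MDPs), they give a finite-sample confidence interval (CI) governed by per-state counts and an asymptotic CI of length $O(n^{-1/2})$. They list continuous state spaces as future work.

Continuous spaces are where a geometric notion of shift is most natural. We ask how short a CI can be there, and how the answer depends on the Wasserstein order. Three difficulties arise.

(I) A Wasserstein adversary can gather probability mass into small sets containing few observations. Good coverage of the target policy need not imply good coverage of the adversary.

(II) The adversary may be indifferent among several destinations, so a small estimation error can change its behavior discontinuously.

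(III) The adversarial value is a nonlinear functional of the solution to a fixed-point equation. It is unclear how many orders of bias can be removed.

We resolve these issues for the Lagrangian form of the problem, in which transport has a fixed price. Our contributions are the following.

- We find the minimax exponent for every order, smoothness and dimension (Theorem 2). It has one term each for sampling noise, concentration of the adversary, and nonsmoothness of the functional.
- We prove a sharp bound on the density of the worst-case distribution, uniformly over a Hölder ball and without nondegeneracy conditions (Theorem 1). It converts average Bellman error into value error (Corollary 1).
- We show that the effect of ties is of higher order whenever $p>1$ (Proposition 1). In the parametric regime, this gives uniformly valid Wald intervals from one trajectory with an unknown behavior policy (Theorem 3).

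### Related Work

**Off-policy Evaluation under Distribution Shift.** Si et al. (2020) and Kallus et al. (2022) treat contextual bandits with Kullback–Leibler shifts. Shen et al. (2024) and Luong et al. (2026) treat Wasserstein shifts with finitely many contexts. The closest result for continuous MDPs is that of Bennett et al. (2024). They give an efficient estimator for shifts with bounded likelihood ratio, assuming a bounded adversarial density ratio and regularity at a threshold. Our estimator has the doubly robust form used there and by Kallus and Uehara (2022).

**Wasserstein Robust Control.** Penalized formulations appear in Sinha et al. (2018) and Yang (2021). On continuous spaces, Wang et al. (2024) obtain parametric rates when only the noise law is unknown, and Li et al. (2026) give sample bounds for robust evaluation under different assumptions. Wang and Blanchet (2026) prove Lipschitz regularity of robust value functions. To our knowledge, these works do not determine the rate for the scalar value over a nonparametric class of dynamics.

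**Functional Estimation and Geometry.** Our lower bounds use moment matching, due to Lepski et al. (1999) and Cai and Low (2011), and Chebyshev extrapolation as in Wu and Yang (2019). For $p\le2$, Theorem 1 is the classical Alexandrov–Bakelman–Pucci argument. For $p>2$, its one-dimensional analogue is the inequality of Ghisi and Gobbino (2013) for roots of smooth functions. In higher dimensions we combine the polynomial approximation method of Yomdin (1983) with the decomposition theorem of Kurdyka (1992).

Sections 2 and 3 set up the problem. Section 4 gives the geometric results and the estimator, and Section 5 gives the statistical guarantees. Proofs are in the Appendices.

## 2. Off-Policy Evaluation

The state space is the torus $\mathcal S=\mathbb R^d/\mathbb Z^d$, the action space $\mathcal A$ is finite, and $\gamma\in(0,1)$. Functions on $\mathcal S$ are identified with periodic functions on $\mathbb R^d$. Unmarked integrals are Lebesgue integrals over $\mathcal S$, summed over actions where appropriate. The norm $\|f\|_{C^\alpha}$ bounds the derivatives of order at most $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constants of those of order $k$.

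We know the target policy $\pi$, with $\pi(a|\cdot)\in C^\alpha$, and a bounded initial density $d_0$. The mean reward $r(x,a)$, the transition density $P(y|x,a)$ and the behavior policy $\pi_b$ are unknown.

**Assumption 1.** *Rewards lie in $[0,1]$. For all $x,y,a$, the functions $r(\cdot,a)$, $P(y|\cdot,a)$, $P(\cdot|x,a)$ and $\pi_b(a|\cdot)$ have $C^\alpha$ norm at most $B$.*

**Assumption 2.** *We have $\pi_b\ge1/B$. For some $k\le B$, the $k$-step state transition density under $\pi_b$ is at least $1/B$.*

**Assumption 3.** *The data $(x_t,a_t,r_t,x_{t+1})_{t\le n}$ form one trajectory under $\pi_b$, with arbitrary initial law. Given the past, the law of $(r_t,x_{t+1})$ depends only on $(x_t,a_t)$.*

Let $\mathcal M$ be the class of such models. Write $r_\pi$ and $P_\pi$ for the averages of $r$ and $P$ over $a\sim\pi$, and $Pf(x,a)=\int f(y)P(y|x,a)\,dy$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed parameters. They never depend on $n$ or on the member of $\mathcal M$.

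## 3. Distributionally Robust Off-Policy Evaluation

Fix an order $p\ge1$ and a price $\lambda>0$. The adversarial value is

$$\mathcal L:=\inf_{\tilde P}\ (1-\gamma)\,\mathbb E_{\pi,\tilde P}\sum_{t\ge0}\gamma^t\Big[r(x_t,a_t)+\gamma\lambda W_p^p\big(\tilde P(\cdot|x_t,a_t),P(\cdot|x_t,a_t)\big)\Big],\tag{P}$$

where $x_0\sim d_0$ and $\tilde P$ ranges over all transition kernels. This corresponds to holding the multiplier fixed in the dual problem (V) of Wang et al. (2020), with next states alone being perturbed. The optimistic version follows on replacing rewards by one minus rewards.

Every kernel in the rectangular $W_p$ ball of radius $\rho$ gives $\pi$ a value of at least $\mathcal L-\gamma\lambda\rho^p$. Hence one lower confidence bound for $\mathcal L$ gives a certificate at every radius.

Let $c(z)=\lambda|z|^p$. For continuous periodic $f$, define

$$f^c(y):=\min_{x\in\mathbb R^d}\{f(x)+c(x-y)\}.\tag{1}$$

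Let $T_f(y)$ be the lexicographically smallest minimizer. The map $T_f$ is Borel, commutes with integer shifts, and moves points by at most $\sqrt d/2$. For any such map $T$, define the Bellman residual and the suboptimality of $T$ by

$$e_f:=r_\pi+\gamma P_\pi f^c-f,\qquad \Delta_{f,T}(y):=f(Ty)+c(Ty-y)-f^c(y)\ge0 .$$

When the adversary uses $T$, its visitation distributions before and after transport are the unique solution of

$$\nu(y)=\int P_\pi(y|x)\,\omega(dx),\qquad \omega=(1-\gamma)d_0+\gamma T_\#\nu,\tag{2}$$

where $T_\#$ denotes push-forward. In particular, $\nu\le B$. Let $\mathcal F$ be the compact set of functions with $0\le f\le1/(1-\gamma)$ and $\|f\|_{C^\alpha}\le B/(1-\gamma)$.

**Lemma 1.** *The equation $e_v=0$ has a unique continuous solution. It satisfies $v=\sum_a\pi(a|\cdot)q(\cdot,a)$, where $q=r+\gamma Pv^c$ and $q(\cdot,a)\in\mathcal F$. Moreover $\mathcal L=(1-\gamma)\int vd_0$, and for every $f$ and $T$,*

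$$\mathcal L=(1-\gamma)\int fd_0+\int e_f\,d\omega+\gamma\int(\Delta_{f,T}-\Delta_{v,T})\,\nu.\tag{3}$$

## 4. Regularity of the Adversary and Algorithm

### 4.1. Coverage and Stability

The first result limits how strongly the adversary can concentrate mass.

**Theorem 1.** *Let $p>1$, $\alpha>\bar p$ and $\|f\|_{C^\alpha}\le L$. The push-forward of Lebesgue measure under $T_f$ has a density $J_f$. With $C=C(d,p,\alpha,\lambda,L)$:*

(I) *If $p\le2$, then $J_f\le C$.*

(II) *If $p>2$, then $\int_{\{J_f>M\}}J_f\le CM^{-1/(p-2)}$ for all $M\ge1$.*

The exponent in (II) is attained near a global minimum at which $f(x)=|x|^2$. There $J_f(T_fy)\asymp|y|^{-(p-2)d}$. Thus no arrangement of critical points, however degenerate, has a heavier tail than one quadratic well.

**Corollary 1.** *Under the conditions of Theorem 1, $|\mathcal L-(1-\gamma)\int fd_0|\lesssim\|e_f\|_{L^m}$. Here $m=1$ if $p\le2$, and $m$ is any number above $p-1$ if $p>2$.*

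The next result controls an adversary who optimizes against the wrong function.

**Proposition 1.** *Let $p>1$ and $\|f\|_{C^2},\|g\|_{C^2}\le L$. Then*

$$\int\Delta_{f,T_g}\le C(d,p,\lambda,L)\,\|\nabla f-\nabla g\|_\infty^{\bar p/(\bar p-1)}.$$

### 4.2. The Estimator

Set $\kappa_0=(\alpha-\bar p)_+/(\bar p-1)$ for $p>1$, and $\kappa_0=0$ for $p=1$. Then $\kappa=\min\{d/2,\,d/(\bar p-1),\,\kappa_0\}$. Let

$$h=\frac1{\lceil n^{1/(2\alpha+d)}\rceil},\qquad K=\Big\lceil\frac{\log n}{\log(1/\gamma)}\Big\rceil,\qquad M=\begin{cases}n,&p\le3,\\ h^{-\kappa(p-2)},&p>3.\end{cases}$$

Let $\mathsf K_h$ be a periodized, compactly supported Lipschitz kernel of order $\lceil\alpha\rceil$ and bandwidth $h$.

From the first half of the trajectory, keep every $\lceil C\log n\rceil$-th transition, with $C$ large. Divide these equally into batches $0,\dots,2K$. Write $\mathbb E_k$ for the average over the transitions $(X,A,R,X')$ in batch $k$. Reserve the last $N=\lfloor n/2\rfloor-1$ transitions for the correction.

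**Algorithm 1** Debiased Robust Evaluation

1. Set $\hat\mu(x,a)=\max\{B^{-2},\mathbb E_0[1\{A=a\}\mathsf K_h(x-X)]\}$ and $v_0=0$.
2. For $k=1,\dots,K$, let $q_k(\cdot,a)$ be a measurable sup-norm projection onto $\mathcal F$ of
$$\mathbb E_k\big[1\{A=a\}\mathsf K_h(\cdot-X)(R+\gamma v_{k-1}^c(X'))\big]\big/\hat\mu(\cdot,a),$$
and set $v_k=\sum_a\pi(a|\cdot)q_k(\cdot,a)$.
3. Set $\hat q=q_K$ and $\hat v=v_K$. If $\kappa=0$, return $\hat{\mathcal L}=(1-\gamma)\int\hat vd_0$.
4. For $g:\mathcal S\to[0,B]$, define
$$w[g](x,a)=1\{J_{\hat v}(x)\le M\}\,\big[(1-\gamma)d_0+\gamma (T_{\hat v})_\#g\big](x)\,\frac{\pi(a|x)}{\hat\mu(x,a)}.$$
5. Set $\nu_0=1$. For $k=1,\dots,K$, let $\nu_k$ be $\mathbb E_{K+k}[w[\nu_{k-1}](X,A)\mathsf K_h(\cdot-X')]$, clipped to $[0,B]$. Set $\hat w=w[\nu_K]$.
6. Using the reserved transitions, return
$$\hat{\mathcal L}=(1-\gamma)\int\hat vd_0+\frac1N\sum_t\psi_t,\qquad \psi_t=\hat w(x_t,a_t)\big[r_t+\gamma\hat v^c(x_{t+1})-\hat q(x_t,a_t)\big].$$

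The algorithm uses $\alpha$ and $B$. We make no claim about its running time.

## 5. Uncertainty Quantification

### 5.1. The Minimax Rate

Let $\mathcal R_n=\inf_{\tilde{\mathcal L}}\sup_{\mathcal M}\mathbb E|\tilde{\mathcal L}-\mathcal L|$, the infimum being over all estimators.

**Theorem 2.** *There is $B_0=B_0(d,\alpha,p,\lambda,|\mathcal A|)$ such that the following hold for $B\ge B_0$ and large $n$.*

(I) *For all $p\ge1$, $\alpha>0$ and $d\ge1$,*

$$(\log n)^{-4}\,n^{-\frac{\alpha+\kappa}{2\alpha+d}}\ \lesssim\ \mathcal R_n\ \lesssim\ (\log n)^{3}\,n^{-\frac{\alpha+\kappa}{2\alpha+d}}.$$

(II) *Suppose $\alpha>\bar p+(\bar p-1)d/2$. Then $\mathcal R_n\asymp n^{-1/2}$ for $1<p<3$, and $\mathcal R_n\asymp\sqrt{\log n/n}$ for $p=3$.*

*Algorithm 1 attains the upper bounds. The same bounds hold for the smallest worst-case expected length of a CI with 90% coverage over $\mathcal M$.*

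The table lists the numerator $\alpha+\kappa$ of the exponent.

| Order | Threshold $\alpha^*$ | $\alpha\le\bar p$ | $\bar p\le\alpha\le\alpha^*$ | $\alpha\ge\alpha^*$ |
|---|---|---|---|---|
| $1<p\le2$ | $2+d/2$ | $\alpha$ | $2(\alpha-1)$ | $\alpha+d/2$ |
| $2<p\le3$ | $p+(p-1)d/2$ | $\alpha$ | $\frac{p}{p-1}(\alpha-1)$ | $\alpha+d/2$ |
| $p>3$ | $p+d$ | $\alpha$ | $\frac{p}{p-1}(\alpha-1)$ | $\alpha+\frac d{p-1}$ |

For $p=1$, the order used by Wang et al. (2020), the numerator is always $\alpha$. The scalar $\mathcal L$ then has the same exponent as the entire value function.

**Remark 1 (Higher-order corrections).** For $p=2$, the small-shift expansion is $f^c\approx f-|\nabla f|^2/(4\lambda)$; compare Bartl et al. (2021). The theory of quadratic functionals (Bickel and Ritov 1988) would suggest a parametric rate from $\alpha=2+d/4$ onward. The true threshold is $2+d/2$, because ties prevent any higher-order correction from improving the exponent.

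### 5.2. Confidence Interval under Changing Environments

Let $\hat\sigma^2=N^{-1}\sum_t\psi_t^2$. Let $\mathcal M_+\subset\mathcal M$ consist of the models in which $\operatorname{Var}(r_t+\gamma v^c(x_{t+1})\mid x_t,a_t)\ge1/B$.

**Theorem 3.** *Let $1<p<3$ and $\alpha>\bar p+(\bar p-1)d/2$. Then $\sqrt N(\hat{\mathcal L}-\mathcal L)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$, uniformly over $\mathcal M_+$.*

Thus $\hat{\mathcal L}\pm1.96\,\hat\sigma/\sqrt N$ is an asymptotic 95% CI, even along sequences of models with ties or degenerate critical points.

## 6. Concluding Remarks

We have determined the minimax exponent of the Wasserstein-penalized adversarial value for all orders, smoothness levels and dimensions. Logarithmic factors remain open outside Theorem 2(II).

Three restrictions matter. The state space has no boundary and the target policy is smooth; otherwise the adversary can pile mass on a boundary or a decision surface. The price is also fixed. A hard radius at each state produces state-dependent multipliers, which our upper bounds do not cover. For that model we obtain only the lower certificate of Section 3.

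# Supplementary Material

## Appendix EC.1: Proofs for Section 3

*Proof of Lemma 1.* The transform (1) is nonexpansive in sup norm, and $\min f\le f^c\le f$. Hence $f\mapsto r_\pi+\gamma P_\pi f^c$ is a contraction whose fixed point takes values in $[0,1/(1-\gamma)]$. For any $f$ with values in this range, Assumption 1 gives $(r+\gamma Pf^c)(\cdot,a)\in\mathcal F$.

Integrating $v(x)+\lambda\operatorname{dist}(x,y)^p\ge v^c(y)$ against an optimal coupling gives $\tilde Pv+\lambda W_p^p(\tilde P,P)\ge Pv^c$ at each state-action pair. Equality holds for $\tilde P=(T_v)_\#P$. Iterating yields $\mathcal L=(1-\gamma)\int vd_0$.

Finally, (2) gives

$$(1-\gamma)\int fd_0+\int e_f\,d\omega+\gamma\int\Delta_{f,T}\,\nu=\int r_\pi\,d\omega+\gamma\int c(Ty-y)\nu(y)\,dy.$$

The right side does not depend on $f$. Comparing with $f=v$ proves (3). □

## Appendix EC.2: Proofs for Section 4

### EC.2.1. Proof of Theorem 1

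Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We use the following theorem of Kurdyka (1992), in the version with parameters of Kurdyka and Parusiński (2006).

*Every semialgebraic set in $\mathbb R^l\times\mathbb R^{d'}$ is a finite union of semialgebraic sets with this property: any two points $z,z'$ of a fiber over $\mathbb R^l$ are joined within that fiber by a curve of length at most $C|z-z'|$. The constant does not depend on the fiber.*

**Lemma EC.1.** *Let $\Phi:\mathbb R^d\to\mathbb R^{d'}$ be polynomial of degree at most $k$. The set $\{x:\sigma_d(D\Phi(x))>1\}$ is a union of at most $C$ sets, on each of which $|x-x'|\le C|\Phi(x)-\Phi(x')|$. Here $C=C(d,d',k)$.*

*Proof.* Identify $\Phi$ with its coefficients, and consider the semialgebraic set

$$\{(\Phi,z,x):\sigma_d(D\Phi(x))>1,\ z=\Phi(x)\}.$$

Its fibers over $(\Phi,z)$ are discrete and semialgebraic, hence finite. By cylindrical decomposition (Bochnak et al. 1998), it is a finite union of graphs of continuous semialgebraic maps $x=g(\Phi,z)$. Split their domains by the theorem above, with $\Phi$ as the parameter.

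Fix $\Phi$. Near any point where $\sigma_d(D\Phi)>1$, we have $|x-x'|\le|\Phi(x)-\Phi(x')|$. By continuity, $g(\Phi,\cdot)$ is locally 1-Lipschitz, so it does not lengthen curves. It is therefore $C$-Lipschitz on each piece. □

**Lemma EC.2.** *Let $F:\mathbb R^d\to\mathbb R^d$ satisfy $\|F\|_{C^{1+\beta}}\le L$, with $\beta>0$. Let $1\le k\le d$, $L\ge m_1\ge\dots\ge m_k>0$ and $0<b\le Lm_k^{1/\beta}$. Then*

$$E=\{x\in[0,1]^d:\ |F(x)|\le Lbm_k,\ \ \sigma_j(DF(x))\ge m_j\text{ for all }j\le k\}$$

*is covered by $C\,b^{k-d}\prod_{j\le k}m_j^{-1/\beta}$ balls of radius $b$, where $C=C(d,\beta,L)$.*

*Proof.* Put $\ell_j=m_j^{1/\beta}$ and $\ell_{k+1}=b$, so that $b\lesssim\ell_{j+1}\lesssim\ell_j\lesssim1$. We claim that the part of $E$ in a ball of radius $\ell_j$ is covered by $C(\ell_j/\ell_{j+1})^{d-j}$ balls of radius $\ell_{j+1}$. This suffices, because

$$\ell_1^{-d}\prod_{j\le k}(\ell_j/\ell_{j+1})^{d-j}=b^{k-d}\prod_{j\le k}\ell_j^{-1}.$$

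It is enough to treat a ball of radius $\epsilon\ell_j$ for a small constant $\epsilon$. On it, the Taylor polynomial $\Pi$ of $F$ of degree $\lceil\beta\rceil$ satisfies

$$\|DF-D\Pi\|\le C\epsilon^\beta m_j\le m_j/2.$$

Take $x\in E$ in this ball and set $H=D\Pi(x)/m_j$. Then $\sigma_j(H)\ge1/2$. Let $V$ be the span of the last $d-j$ right singular vectors of $H$. By the Cauchy–Binet formula, some set $I$ of $d-j$ coordinates satisfies $|z_I|\ge\binom dj^{-1/2}|z|$ on $V$. The component of any $z$ orthogonal to $V$ has length at most $2|Hz|$. Hence $|z|<C_d|(Hz,z_I)|$ for all $z\ne0$.

Apply Lemma EC.1 to the maps $x\mapsto C_d(\Pi(x)/m_j,x_I)$, one for each $I$. This splits the part of $E$ in the ball into boundedly many pieces. On each piece,

$$|x-x'|\lesssim\frac{|\Pi(x)-\Pi(x')|}{m_j}+|x_I-x_I'|\lesssim b+\epsilon^\beta|x-x'|+|x_I-x_I'|,$$

with constants independent of $\epsilon$. For small $\epsilon$, the middle term can be absorbed on the left.

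Divide the range of $x_I$ into $C(\ell_j/\ell_{j+1})^{d-j}$ cubes of side $\ell_{j+1}$. The part of a piece above one cube has diameter $O(\ell_{j+1})$, which proves the claim. □

*Proof of Theorem 1.* If $x=T_f(y)$, then $\nabla f(x)=\nabla c(y-x)$. Thus

$$y=Y(x):=x+G(\nabla f(x)),$$

where $G=(\nabla c)^{-1}$ is a multiple of $|z|^{p'-2}z$ and $p'=p/(p-1)$. If $p\le2$, then $Y$ is Lipschitz. Part (I) follows from $T_f^{-1}(U)\subset Y(U)$.

Let $p>2$. The map $Y$ is injective on the range $\Gamma=\{x:T_f(Y(x))=x\}$ of $T_f$. It is the identity where $\nabla f=0$, and it is $C^1$ elsewhere. By the area formula, $J_f$ exists. It equals $1_\Gamma$ on the first set and $1_\Gamma|\det DY|$ on the second.

For $x=T_f(y)\ne y$, we have $\|DG(\nabla f(x))\|\lesssim|y-x|^{2-p}$. Therefore

$$J_f(x)\lesssim\prod_{j\le d}\max\{1,\ \sigma_j(D^2f(x))\,|y-x|^{2-p}\}.$$

Classify such $y$ by three pieces of data:

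- the power of two $b$ with $b/2<|y-x|\le b$;
- the number $k$ of singular values of $D^2f(x)$ that are at least $b^{p-2}$;
- the powers of two $m_j$ with $m_j\le\sigma_j<2m_j$, for $j\le k$.

On each class, $J_f(T_fy)\lesssim\prod_{j\le k}m_jb^{2-p}$. We may assume that $M$ is large, so only classes with $k\ge1$ matter. A class can then meet $\{J_f\circ T_f>M\}$ only if

$$b^k\lesssim\Big(M^{-1}\prod_{j\le k}m_j\Big)^{1/(p-2)}.\tag{EC.1}$$

Put $\beta=\alpha-2>p-2$. We have $m_j\lesssim1$, $|\nabla f(x)|\lesssim b^{p-1}\lesssim bm_k$, and $b\lesssim m_k^{1/(p-2)}\lesssim m_k^{1/\beta}$. So Lemma EC.2 applies to $F=\nabla f$. Since $|y-x|\le b$, the class has measure at most $Cb^k\prod_jm_j^{-1/\beta}$.

Summing geometrically over the $b$ allowed by (EC.1) gives

$$\int_{\{J_f>M\}}J_f=\big|\{J_f\circ T_f>M\}\big|\lesssim M^{-\frac1{p-2}}\sum_{k=1}^d\ \sum_{m_1,\dots,m_k\lesssim1}\ \prod_{j\le k}m_j^{\frac1{p-2}-\frac1\beta}.$$

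The last exponent is positive, so the dyadic sums converge. □

*Proof of Corollary 1.* In (3), the last term is nonpositive for $T=T_f$ and nonnegative for $T=T_v$. Hence the error is at most $C\int|e_f|(1+J_f+J_v)$. Theorem 1 bounds both densities in $L^{m/(m-1)}$, and Hölder's inequality finishes the proof. □

### EC.2.2. Proof of Proposition 1

**Lemma EC.3.** *Let $Q$ be a cube of side $b$, and let $0<s\le b$. Let $(\varphi_\xi)$ be functions on the $b$-neighborhood of $Q$ whose gradients are bounded by $Hb$ and are $H$-Lipschitz. Suppose $u=\inf_\xi\varphi_\xi$ is finite. There is $Z\ge0$ with $\int_QZ\le3dHs^2b^d$ such that, whenever $y\in Q$ and $u(y)=\varphi_{\xi_0}(y)$,*

$$s\,|\nabla\varphi_\xi(y)-\nabla\varphi_{\xi_0}(y)|_\infty\le\varphi_\xi(y)-u(y)+Z(y)\quad\text{for all }\xi.$$

*Proof.* For $z=\pm s\mathbf e_i$, Taylor's formula gives

$$u(y+z)\le\varphi_\xi(y)+z\cdot\nabla\varphi_\xi(y)+\tfrac12Hs^2,\qquad u(y-z)\le u(y)-z\cdot\nabla\varphi_{\xi_0}(y)+\tfrac12Hs^2.$$

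Adding these proves the bound in coordinate $i$, with

$$Z_i(y)=Hs^2+2u(y)-u(y+s\mathbf e_i)-u(y-s\mathbf e_i).$$

Since $u-H|\cdot|^2/2$ is concave, $Z_i\ge0$. Along a segment of length $b$ in direction $\mathbf e_i$, the integral of the second difference telescopes. It is at most $2Hbs^2$, because $u$ is $Hb$-Lipschitz. Take $Z=\sum_iZ_i$. □

*Proof of Proposition 1.* Write $\delta=\|\nabla f-\nabla g\|_\infty$, $x=T_fy$, $\hat x=T_gy$ and $\Delta=\Delta_{f,T_g}$. Optimality of $\hat x$ for $g$ gives

$$\Delta(y)\le(f-g)(\hat x)-(f-g)(x)\le\delta|\hat x-x|.\tag{EC.2}$$

In particular, we may assume that $\delta$ is small. We use the standard inequality

$$|\nabla c(z)-\nabla c(z')|\gtrsim\max\{|z|,|z'|\}^{p-2}|z-z'|.\tag{EC.3}$$

*Case $p\le2$.* Apply Lemma EC.3 on the unit cube to $\varphi_\xi(y)=f(y-\xi)+c(\xi)$, with $\xi_0=y-x$ and $\xi=y-\hat x$. The first-order conditions and (EC.3) give

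$$|\nabla f(\hat x)-\nabla f(x)|_\infty\ge|\hat x-x|/C-\delta.$$

With $s=2C\delta$, the lemma and (EC.2) yield $\delta|\hat x-x|\le Z(y)+s\delta$. Hence $\int\Delta\lesssim\delta^2$.

*Case $p>2$.* Let $b_0=C_1\delta^{1/(p-1)}$ with $C_1$ large. By (EC.2), the points with $\max\{|y-x|,|y-\hat x|\}\le b_0$ contribute $O(\delta^{p'})$.

For dyadic $b\ge b_0$, let $U_b$ be the set where this maximum lies in $(b/2,b]$. Only $b\le\sqrt d$ occurs. Cover the torus by $O(b^{-d})$ cubes $Q$ of side $b$. On each, use $\varphi_\xi(y)=f(\xi)+c(y-\xi)$ for $\xi$ within distance $b$ of $Q$, so that $H\lesssim b^{p-2}$.

For $y\in U_b\cap Q$, both $\xi_0=x$ and $\xi=\hat x$ are admissible. By (EC.3), their gradients differ by at least $b^{p-2}|\hat x-x|/C$. Choose $s=2C\delta b^{2-p}$, which is at most $b$. The lemma and (EC.2) give $\Delta\le\delta|\hat x-x|\le Z$. Thus $\int_{U_b}\Delta\lesssim\delta^2b^{2-p}$. The sum over $b\ge b_0$ is $O(\delta^{p'})$. □

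## Appendix EC.3: Proofs for Section 5

### EC.3.1. Upper Bounds in Theorem 2

Let $\mu(x,a)$ be the stationary density under $\pi_b$. Assumptions 1 and 2 give $\mu\ge B^{-2}$ and $\|\mu(\cdot,a)\|_{C^\alpha}\lesssim1$.

By Doeblin's condition, the thinned sample is within total variation $1/n$ of an i.i.d. stationary sample. We use independence only to control bounded quantities, so we may assume it at a cost of $O(1/n)$. Each batch has size $n_0\asymp n/\log^2n$.

**Step 1: the value function.** Put $\delta_n=h^\alpha\log^{3/2}n$. Condition on the earlier batches. Each kernel average in lines 1 and 2 of Algorithm 1 has a bounded response and a target bounded in $C^\alpha$, so its bias is $O(h^\alpha)$. Bernstein's inequality on a polynomially fine grid bounds its uniform fluctuation by $C\sqrt{\log n/(n_0h^d)}\lesssim\delta_n$, with probability $1-n^{-2}$.

Projection at most doubles the distance to $(r+\gamma Pv_{k-1}^c)(\cdot,a)\in\mathcal F$. Contraction and $\gamma^K\le1/n$ therefore give, outside an event of probability $O(1/n)$,

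$$\|\hat\mu-\mu\|_\infty+\|\hat q-q\|_\infty\lesssim\delta_n.\tag{EC.4}$$

This settles the case $\kappa=0$. From now on, $p>1$ and $\alpha>\bar p$. Interpolation between $C^0$ and $C^\alpha$ gives $\|\nabla\hat v-\nabla v\|_\infty\lesssim\delta_n^{1-1/\alpha}$. Since $(\alpha-1)\bar p/(\bar p-1)=\alpha+\kappa_0$, Proposition 1 yields

$$\int\Delta_{v,T_{\hat v}}\lesssim h^{\alpha+\kappa_0}\log^3n.\tag{EC.5}$$

**Step 2: the weights.** Let $(\nu,\omega)$ solve (2) with $T=T_{\hat v}$, and write $J=J_{\hat v}$. Every $g$ with values in $[0,B]$ satisfies $w[g]\lesssim(1+J)1\{J\le M\}$. Theorem 1 gives $\|w[g]\|_2^2\lesssim V$ and $\int_{\{J>M\}}(1+J)\lesssim\tau$, where

$$(V,\tau)=\begin{cases}(1,\ 1/n),&p<3,\\(\log n,\ 1/n),&p=3,\\(h^{-\kappa(p-3)},\ h^\kappa),&p>3.\end{cases}$$

Push-forward does not increase $L^1$ distance. Hence, on the event (EC.4),

$$\|w[g]\mu-\omega\pi\|_1\le\gamma\|g-\nu\|_1+C(\delta_n+\tau).\tag{EC.6}$$

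Before clipping, $\nu_k$ has conditional mean $\mathsf K_h*\bar\nu_k$, where $\bar\nu_k(y)=\int w[\nu_{k-1}]\,\mu\,P(y|\cdot)$. We have $\|\bar\nu_k\|_{C^\alpha}\lesssim1$, and (EC.6) bounds $\|\bar\nu_k-\nu\|_1$. The integrated variance is $O(V/(n_0h^d))$. Clipping does not increase the distance to $\nu$. Therefore, conditionally on Step 1,

$$\mathbb E\|\nu_k-\nu\|_1\le\gamma\,\mathbb E\|\nu_{k-1}-\nu\|_1+C\iota_n,\qquad \iota_n:=\delta_n+\tau+h^\alpha\sqrt V\log n.$$

Iterating and using (EC.6) gives $\mathbb E\|\hat w\mu-\omega\pi\|_1\lesssim\iota_n$.

**Step 3: the correction.** Condition on the first half of the trajectory. Every reserved pair $(x_t,a_t)$ has density at most $B$.

If $\int F\mu=0$, the one-step conditional mean of $F$ is bounded by $B\|F\|_1$. By Doeblin's condition, the mixed second moments at lag $j\ge1$ are then $O(e^{-j/C}\|F\|_1^2)$. Consequently, for every $F\in L^2$,

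$$\mathbb E\Big(\frac1N\sum_tF(x_t,a_t)-\int F\mu\Big)^2\lesssim\frac{\|F\|_2^2}n.\tag{EC.7}$$

Let $e=r+\gamma P\hat v^c-\hat q$, so that $\|e\|_\infty\le2\|\hat q-q\|_\infty$. The variables $\zeta_t=\psi_t-(\hat we)(x_t,a_t)$ are martingale differences. By (3) with $f=\hat v$ and $T=T_{\hat v}$,

$$\begin{aligned}\hat{\mathcal L}-\mathcal L={}&\gamma\int\Delta_{v,T_{\hat v}}\nu+\int e\,(\hat w\mu-\omega\pi)\\&+\Big[\frac1N\sum_t(\hat we)(x_t,a_t)-\int\hat we\mu\Big]+\frac1N\sum_t\zeta_t.\end{aligned}\tag{EC.8}$$

The first two terms are always bounded. The last two have second moments $O(V/n)$. Together with Steps 1 and 2, this gives

$$\mathbb E|\hat{\mathcal L}-\mathcal L|\lesssim h^{\alpha+\kappa_0}\log^3n+\delta_n\iota_n+\sqrt{V/n}.\tag{EC.9}$$

Since $\kappa(\bar p-1)\le\alpha$, we have $\iota_n\lesssim h^\kappa\log^{3/2}n$. Since $n^{-1/2}\asymp h^{\alpha+d/2}$ and $\kappa\max\{2,p-1\}\le d$, we have $\sqrt{V/n}\lesssim h^{\alpha+\kappa}\sqrt{\log n}$. This proves the upper bound in (I).

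Under the conditions of (II), both $\kappa_0$ and $\alpha$ exceed $d/2$. The first two terms of (EC.9) are then $o(n^{-1/2})$, leaving $\sqrt{V/n}$. Markov's inequality turns each risk bound into a CI. □

### EC.3.2. Proof of Theorem 3

It suffices to consider an arbitrary sequence of models in $\mathcal M_+$. By (EC.5), Step 2 and (EC.7), the first three terms of (EC.8) are $o_P(n^{-1/2})$.

Condition on the first half of the data. With probability tending to one, $\|\hat q-q\|_\infty=o(1)$ and $\int\hat w\mu=1+o(1)$. Let $s^2(x,a)$ be the conditional variance of $r_t+\gamma\hat v^c(x_{t+1})$. Then $s\asymp1$, so $\sigma_n^2:=\int\hat w^2s^2\mu\asymp1$.

Because $p<3$, Theorem 1 bounds $\hat w$ in $L^{2+\epsilon}$ for some $\epsilon>0$. Hence the $\zeta_t$ satisfy Lyapunov's condition. Truncating $\hat w$ at a large constant and applying (EC.7) gives

$$\frac1N\sum_t(\hat w^2s^2)(x_t,a_t)=\sigma_n^2+o_P(1).$$

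The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) now gives $\sum_t\zeta_t/(\sigma_n\sqrt N)\Rightarrow\mathcal N(0,1)$.

The martingale differences $\zeta_t^2-(\hat w^2s^2)(x_t,a_t)$ are bounded in $L^{1+\epsilon/2}$, so their average is $o_P(1)$. Also $N^{-1}\sum_t(\psi_t-\zeta_t)^2=o_P(1)$. Thus $\hat\sigma/\sigma_n\to1$ in probability. □

### EC.3.3. Lower Bounds in Theorem 2

Take uniform transitions, a uniform initial state and a uniform $\pi_b$. Let rewards be Bernoulli with mean $1/2+f(x)$, independent of the next state. By Lemma 1,

$$\mathcal L(f)=\frac12+(1-\gamma)\int fd_0+\gamma\int f^c.\tag{EC.10}$$

Every $f$ below is a uniformly small perturbation of a function $f_0$ with $|f_0|\le1/4$. Its $C^\alpha$ norm is bounded independently of $B$, which determines $B_0$.

Call $\Delta_n$ a *separation* if there are two priors on $f$ and a number $z$ such that:

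- the resulting laws of the data are within total variation $1/4$;
- with probability $1-o(1)$, $\mathcal L\ge z+\Delta_n$ under the first prior and $\mathcal L\le z$ under the second.

Le Cam's testing argument then gives $\mathcal R_n\gtrsim\Delta_n$. Moreover, under the first law a 90% CI meets both half-lines with probability at least $0.55-o(1)$. Its expected length is therefore $\gtrsim\Delta_n$. We find one separation for each term of $\kappa$.

**Sampling noise.** The $\chi^2$ divergence of the data under $f_1$ from the data under $f_0$ is at most $\exp(6n\|f_1-f_0\|_2^2)-1$. So two point masses qualify when $n\|f_1-f_0\|_2^2\le1/30$. Constant functions give a separation of order $n^{-1/2}$.

**Concentration, for $p\ge3$.** Let $f_0\ge0$ be smooth, with $f_0(x)=|x|^2$ for $|x|\le1/4$. Let $|y|\le1/8$ and $x=T_{f_0}(y)$. Comparison with the origin shows that $|x-y|\le|y|$. The first-order condition then gives $2|x|\le\lambda p|y|^{p-1}$. Hence the ball of radius $b\le1/8$ about the origin receives mass $\gtrsim b^{d/(p-1)}$.

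Let $\chi\ge0$ be smooth, equal to 1 on the unit ball, and supported in the ball of radius 2. Set

$$g(x)=\sum_{k:\ h\le2^{-k}\le1/8}2^{kd/2}\chi(2^kx),\qquad f_1=f_0-\frac{\epsilon g}{\sqrt{n\log n}}.$$

The inner product of terms $k$ and $l$ is $O(2^{-|k-l|d/2})$, so $\|g\|_2^2\lesssim\log n$. Also $\|g\|_{C^\alpha}\lesssim h^{-\alpha-d/2}\asymp\sqrt n$. The pair therefore qualifies for small $\epsilon$. Using $T_{f_0}$ as a candidate for $f_1$ gives

$$\mathcal L(f_0)-\mathcal L(f_1)\gtrsim\frac1{\sqrt{n\log n}}\sum_k2^{kd\left(\frac12-\frac1{p-1}\right)}.$$

This has order $\sqrt{\log n/n}$ if $p=3$, and $h^{\alpha+d/(p-1)}/\sqrt{\log n}$ if $p>3$.

**Nonsmoothness.** It remains to find a separation $\gtrsim h^{\alpha+\kappa_0}/\log^4n$ when $\kappa_0<d/2$.

Take $\asymp h^{-d}$ disjoint open boxes with side lengths in $[h/C,h]$. The *core* of a box is its concentric copy scaled by $1/3$. Let $\phi_j$ be a fixed smooth bump rescaled to box $j$, with $0\le\phi_j\le1$ and $\phi_j=1$ on the core. Put

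$$f_\theta=f_0+h^\alpha\sum_j\theta_j\phi_j,\qquad k_n=\lceil\log n\rceil,\qquad\eta=k_n^{-2}.$$

The $\theta_j$ will be i.i.d. from one of two laws $\Lambda_0,\Lambda_1$ on $[-1,1]$.

**Lemma EC.4.** *If $\Lambda_0$ and $\Lambda_1$ share their first $k_n$ moments, the total variation between the two laws of the data tends to zero.*

*Proof.* Condition on the states. Both reward laws are then products over boxes. In a box containing $N_j$ states, the likelihood ratio against $f_0$ is $\prod_i(1+\theta_jh^\alpha\xi_i)$. Under $f_0$, the $\xi_i$ are independent and centered, with variances at most 6.

Expand the product and use orthogonality. The difference of the two mixed likelihood ratios has squared $L^2$ norm at most $4\sum_{k>k_n}\binom{N_j}k(6h^{2\alpha})^k$. Now $\mathbb E\binom{N_j}k\le(nh^d)^k/k!$ and $nh^{2\alpha+d}\le1$. Summing over boxes bounds the total variation by $Ch^{-d}(\sum_{k>k_n}6^k/k!)^{1/2}$, which tends to zero. □

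The linear functionals $\int f_\theta$ and $\int f_\theta d_0$ have equal means under the two priors. Their standard deviations are $O(h^{\alpha+d/2})$, which is negligible because $\kappa_0<d/2$. We consider two cases.

*Case 1: $\alpha>p>2$.* Take $f_0=0$ and tile the torus by cubes of side $h$. The minimizer in (1), and that of its linearization at $y$, lie within $b=Ch^{(\alpha-1)/(p-1)}$ of $y$. Since $\|D^2f_\theta\|_\infty\lesssim h^{\alpha-2}$,

$$f_\theta^c=f_\theta-C_0|\nabla f_\theta|^{p'}+O(h^{\alpha-2}b^2)$$

for a constant $C_0>0$. Integrating gives, with $C_1>0$,

$$\int f_\theta^c=\int f_\theta-C_1h^{\alpha+\kappa_0}\Big[h^d\sum_j|\theta_j|^{p'}+O(h^{\kappa_0})\Big].$$

For $1<p'<2$, the uniform distance on $[-1,1]$ from $|\theta|^{p'}$ to the polynomials of degree $k$ is $\gtrsim k^{-p'}$ (Bernstein 1938). By Hahn–Banach duality, there are $\Lambda_0,\Lambda_1$ with $k_n$ equal moments and $\int|\theta|^{p'}d(\Lambda_1-\Lambda_0)\gtrsim\eta$. The average in the bracket has standard deviation $O(h^{d/2})$. We obtain a separation $\gtrsim\eta h^{\alpha+\kappa_0}$.

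*Case 2: $p\le2$ or $\alpha\le p$.* Here we build many exact ties.

**Lemma EC.5.** *In Case 2, we can choose $f_0$ and the boxes so that:*

(I) *Every $y$ has a minimizer in (1), for $f=f_0$, outside all the boxes.*

(II) *There are disjoint sets $U_j$ of measure $\gtrsim\eta h^{d+\kappa_0}$ such that each $y\in U_j$ has a point $x$ in the core of box $j$ with $f_0(x)+c(x-y)\le f_0^c(y)+\eta h^\alpha/2$.*

*Proof.* We let $f_0$ depend only on the first coordinate, so optimal moves leave the other coordinates fixed.

For $p=1$, let $f_0$ be smooth and $\lambda$-Lipschitz, with slope $\lambda$ on a short interval $I^*$. Then $f_0^c=f_0$. Place the boxes above $I^*$. Moving to the left endpoint of $I^*$ proves (I), and taking $U_j$ to be the core proves (II).

For $p>1$, fix a smooth, odd, 1-periodic function $D$ of small amplitude with these properties:

- $D>0$ on $(0,1/2)$, and $D$ equals $e^{-1/u}$ and $e^{-1/(1/2-u)}$ near the two ends;
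- $D'=-1$ on a closed interval $I^*\subset(0,1/2)$, and $D'>-1$ on the rest of $[0,1/2]$.

The behavior at the ends makes $c'(D)$ smooth. Define $f_0$ by $f_0(0)=0$ and $f_0'=c'(D_h)$, where $D_h$ and a spacing $s$ are chosen as follows.

(a) If $p>2$, so that $\alpha\le p$, let $D_h(u)=hD(u/h)$ and $s=h$. Then $\|f_0\|_{C^\alpha}\lesssim h^{p-\alpha}\le1$.

(b) If $p\le2$, let $s=\epsilon h^{1+\kappa_0}$. Let $\Sigma$ be smooth and nondecreasing, with $\Sigma=0$ on $[0,1/2]$ and $\Sigma(u+1)=\Sigma(u)+1$. Let $\chi\ge0$ be smooth, supported in $(0,1/2)$, and equal to 1 near $I^*$. Set

$$D_h=D+s\chi\,\Sigma(\cdot/h)\quad\text{on }[0,1/2],$$

and extend it oddly and periodically. On the support of $\chi'$, the function $D'$ stays away from $-1$. Hence $D_h'\ge-1$ for small $\epsilon$. The added term is bounded in $C^{1+\kappa_0}$ and supported where $D\gtrsim1$. So $f_0$ is bounded in $C^{2+\kappa_0}$, and therefore in $C^\alpha$.

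In both constructions, $f_0$ is periodic because $c'(D_h)$ is odd. The map $Y(u)=u+D_h(u)$ is nondecreasing. Moreover,

$$\partial_u[f_0(u)+c(y_1-u)]=c'(Y(u)-u)-c'(y_1-u)\tag{EC.11}$$

has the sign of $Y(u)-y_1$. The minimizers are therefore exactly the points of $Y^{-1}(y_1)$.

There are $\asymp1/h$ intervals $I_i$ of length $\asymp h$ on which $Y$ is constant, and whose midpoints $u_i$ satisfy $Y(u_i\pm h)=Y(u_i)\pm s$. In (b), we take them inside $I^*$ and at distance at least $h$ from its ends. Let the boxes be products of these intervals with a grid of side $h$ in the other coordinates. The smallest point of $Y^{-1}(y_1)$ is interior to no $I_i$, which proves (I).

Suppose $|y_1-Y(u_i)|\le\epsilon'\eta s$. Some minimizer lies within $h$ of $u_i$. Integrate (EC.11) between these two points. On the relevant range, $c''\lesssim h^{p-2}$ in (a) and $c''\lesssim1$ in (b). So the suboptimality of $u_i$ is $O(\epsilon'\eta h^p)$ in (a) and $O(\epsilon'\eta h^{2+\kappa_0})$ in (b). Both are at most $\eta h^\alpha/2$ for small $\epsilon'$.

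For a box above $I_i$, let $U_j$ consist of the $y$ with such a first coordinate and with the other coordinates in the range of the core. These sets are disjoint, and each has measure $\asymp\eta sh^{d-1}$. This proves (II). □

By Chebyshev's extremal inequality, every polynomial $\Pi$ of degree at most $k_n$ satisfies

$$|\Pi(-\eta)|\le\cosh\big(2k_n\operatorname{arsinh}\sqrt\eta\big)\max_{[0,1]}|\Pi|\le4\max_{[0,1]}|\Pi|.$$

Hence a signed measure $\varsigma$ on $[0,1]$, of norm at most 4, represents evaluation at $-\eta$ on these polynomials. The measures $\varsigma^+$ and $\varsigma^-+\delta_{-\eta}$ have equal moments up to order $k_n$. Normalize them to obtain $\Lambda_0$ and $\Lambda_1$. Then $\Lambda_0$ is supported on $[0,1]$, and $\Lambda_1\{-\eta\}\ge1/4$.

Under $\Lambda_0$, monotonicity gives $f_\theta^c\ge f_0^c$. Under $\Lambda_1$, Lemma EC.5(I) gives $f_\theta^c\le f_0^c$ everywhere. Part (II) improves this by $\eta h^\alpha/2$ on $U_j$ whenever $\theta_j=-\eta$. With probability tending to one, that happens for at least one eighth of the boxes.

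By (EC.10) and Lemma EC.4, we obtain a separation

$$\Delta_n\gtrsim\eta^2h^{\alpha+\kappa_0}\asymp h^{\alpha+\kappa_0}/\log^4n.$$

The largest of the three separations gives the lower bounds in Theorem 2. □
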